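\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=22mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E\,}
\newcommand{\1}{\mathbf 1}
\newcommand{\A}{\mathscr A}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Fb}{\overline F}
\newcommand{\st}{\le_{\rm st}}
\newcommand{\fin}{\hfill$\triangleright$}

\title{\bf On the number of cycles needed to couple a regenerative process with its stationary version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many cycles a regenerative process must run before it can merge with its stationary version. The cycle length $\zeta$ has a law $F$ with finite mean and a nonzero absolutely continuous part, and couplings need not be adapted. Starting from a regeneration, the number of cycles can be given a geometric tail if and only if $\sup_t(F^{*n}(t)-\Ft(t))$ decays geometrically, where $\Ft$ is the equilibrium law. For an eventually monotone mean residual life this is equivalent to $\EE e^{c\sqrt\zeta}<\infty$ for some $c>0$. We compute the optimal exponent for heavy-tailed Weibull laws and for a class of light-tailed laws with bounded density, and we apply the criterion to the $M/G/1$ queue.
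\end{abstract}

\section{Introduction}

This paper concerns exact couplings of a regenerative process with its stationary version, when the cost of a coupling is the number of regeneration cycles it uses. This is the natural cost when, as in regenerative simulation, a process is produced one cycle at a time.

\begin{deff}
A process $(X_t,\,t\ge0)$ is \emph{regenerative} if random times $0\le\theta_0<\theta_1<\dots$ cut it into independent pieces, and the pieces on $[\theta_{n-1},\theta_n)$, $n\ge1$, are identically distributed together with their lengths $\zeta_n=\theta_n-\theta_{n-1}$. These pieces are the \emph{cycles}. We take all pieces in a standard Borel space. The process is \emph{non-delayed} if $\theta_0=0$.
\end{deff}

Let $F$ be the law of $\zeta=\zeta_1$, let $\Fb=1-F$, and let $\mu=\EE\zeta<\infty$. The stationary version $\widetilde X$ has the same cycle law, and its first regeneration time $\widetilde\theta_0$ has the law $\Ft$ with density $\Fb/\mu$ (see \cite{Asm,Thor}).

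The \emph{time} at which $X$ and $\widetilde X$ can be made to merge is well studied. The classical theory is in \cite{Lind,Thor}, and later estimates are in \cite{BCF,HR,KZ}. Couplings of Markov chains at two different random indices were studied by Greven \cite{Grev}, who built on Rost's filling scheme \cite{Rost}, and by Aldous and Thorisson \cite{AT}.

A common regeneration cannot precede $\widetilde\theta_0$, so its time has an exponential moment only if $\zeta$ has one. Converting time bounds into cycle bounds by the law of large numbers therefore gives a geometric number of cycles only under Cram\'er's condition. For $\Fb(t)=e^{-t^\beta}$, $\beta<1$, it gives at best a tail $e^{-cn^\beta}$.

Zverkina \cite{Z1,Z2} proposed a construction that works cycle by cycle. At each regeneration of $X$ it tries to match the next cycle length with a fresh stationary delay, and succeeds with probability $\varkappa$, the common mass of $F$ and $\Ft$. The number $\nu$ of cycles used would then satisfy $\PP\{\nu>n\}=(1-\varkappa)^n$, whatever the tail of $F$. This cannot hold in general (Remark \ref{source}), but it raises a question that we have not found in the literature:
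\begin{quote}
\emph{For which $F$ does some coupling need only a geometrically bounded number of cycles, and what is the best rate?}
\end{quote}

We answer the first part by a necessary and sufficient condition, and the second for two classes of laws. The condition reaches well beyond Cram\'er's. For the Weibull law above, the optimal tail of $\nu$ has the power $n^{\beta/(1-\beta)}$ in the exponent, in place of $n^\beta$. It is geometric at $\beta=1/2$ and lighter than every geometric tail for $1/2<\beta<1$.

\emph{Unless stated otherwise, our standing assumption is}
\begin{equation}
\boxed{\ F\text{ has a nonzero absolutely continuous part};\qquad \mu<\infty.\ }\tag{$*$}
\end{equation}

\section{Notations and the main results}

\begin{nota}
Laws are identified with their distribution functions, and $\|\cdot\|$ is the total variation norm. Put $S_n=\zeta_1+\dots+\zeta_n$ and, for real $t$,
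\[
P_n(t)=\PP\{S_n>t\},\qquad G(t)=1-\Ft(t).
\]
For $t\ge0$ the mean residual life is $R(t)=\EE(\zeta-t\mid\zeta>t)$, with $R(t)=0$ if $\Fb(t)=0$. Thus $G=R\Fb/\mu$. \fin
\end{nota}

\begin{nota}
As in \cite{Z1}, $\Phi$ is the minimum of the measures $F$ and $\Ft$, and $\varkappa=\|\Phi\|$, $\Psi=F-\Phi$, $\widetilde\Psi=\Ft-\Phi$. By $(*)$, $\varkappa>0$. \fin
\end{nota}

\begin{nota}
Let $U_n=\sum_{k\ge n}F^{*k}$ and $U=U_0$. Let $\ell$ be the measure $dt/\mu$ on $[0,\infty)$, so that $\Ft*U=\ell$. Put
\[
\Delta_n=\|(U_n-\ell)^+\|\in[0,\infty],\qquad
D_n=\sup_t\big(F^{*n}(t)-\Ft(t)\big)=\sup_t\big(G(t)-P_n(t)\big).
\]
The density of $U_n$, when it exists, is $u_n$. \fin
\end{nota}

\begin{nota}
A \emph{coupling} is any joint realization of $X$ and $\widetilde X$, with their regeneration times, in which each process has its own law on path space. No adaptedness is required. Its \emph{number of cycles} $\nu$ is the least $n$ such that $X_t=\widetilde X_t$ for $t\ge\theta_n$ and the two processes have the same regeneration times in $[\theta_n,\infty)$. If there is no such $n$, then $\nu=\infty$. \fin
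\end{nota}

\begin{nota}
For a given $\alpha\in(0,1]$, a sequence is \emph{negligible} if it is $O(e^{-cn^\alpha})$ for some $c>0$. The geometric case is $\alpha=1$. The letters $c,C$ denote positive constants that may change from line to line. \fin
\end{nota}

\begin{thm}\label{T1}~

\textbf{1.} For every initial piece of $X$ there is a coupling with $\PP\{\nu>n\}\le\Delta_n$ for all $n\ge0$.

\textbf{2.} If $X$ is non-delayed, then every coupling satisfies, for all $n\ge0$,
\[
\PP\{\nu>n\}\ge D_n,\qquad \sum_{k\ge n}\PP\{\nu>k\}\ge\Delta_n .
\]
In particular, a non-delayed process has a coupling with $\nu\le n$ a.s.\ if and only if $U_n\le\ell$.
\end{thm}

The bound by $D_n$ only expresses that the stationary process must have had its first regeneration. The main result is that this is the only obstruction to a geometric or stretched exponential tail.

\begin{thm}\label{T2}
Let $0<\alpha\le1$ and $\beta=\alpha/(1+\alpha)$.

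\textbf{1.} The following conditions are equivalent:
\begin{itemize}
\item[\rm(a)] the non-delayed process has a coupling with $\EE e^{c\nu^\alpha}<\infty$ for some $c>0$;
\item[\rm(b)] $\Delta_n$ is negligible;
\item[\rm(c)] $D_n$ is negligible.
\end{itemize}

\textbf{2.} These conditions imply
\begin{equation}\label{mom}
\EE e^{c\zeta^\beta}<\infty\quad\text{for some }c>0 ,
\end{equation}
and they are implied by
\begin{equation}\label{mrl}
R(t)\le C\big(1+\log(1/\Fb(t))\big)^{1/\alpha}\quad\text{whenever }\Fb(t)>0 .
\end{equation}
If $R$ is eventually monotone, they are equivalent to \eqref{mom}.

\textbf{3.} Let $\alpha=1$. The conditions hold if $\zeta$ has an exponential moment. For every continuous $w\ge0$ with $w(t)=o(t)$, they fail for some $F$ that satisfies $(*)$ and $\EE e^{w(\zeta)}<\infty$.
\end{thm}

By (b) and Theorem \ref{T1}, the resulting tail bound for $\nu$ is uniform over all initial conditions.

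\begin{nota}
For $\alpha>0$, let $\mathfrak r_\alpha$ be the supremum of those $r\ge0$ for which the non-delayed process has a coupling with $\EE e^{r\nu^\alpha}<\infty$. Theorem \ref{T1} gives
\[
\mathfrak r_\alpha=\max\Big\{0,\ \liminf_{n\to\infty}n^{-\alpha}\log(1/\Delta_n)\Big\}.
\]
Put $\Lambda(a)=\log\EE e^{a\zeta}$ and $\gamma=\sup\{a:\int e^{at}\,|U-\ell|(dt)<\infty\}$. Thus $\gamma$ is the exponential rate, per unit of time, in the renewal theorem. It is positive if $\zeta$ has an exponential moment \cite[Ch.~VII]{Asm}. \fin
\end{nota}

\begin{thm}\label{T3}~

\textbf{1.} Let $F$ have a bounded density, and let $\{a:\Lambda(a)<\infty\}=(-\infty,a_0)$ with $0<a_0\le\infty$. Then
\[
\mathfrak r_1=\gamma\inf_{\gamma<a<a_0}\frac{\Lambda(a)}{a-\gamma}\quad\text{if }\gamma<a_0,
\qquad \mathfrak r_1=\infty\quad\text{if }\gamma\ge a_0 .
\]

\textbf{2.} Let $\Fb(t)=e^{-t^\beta}$ with $0<\beta<1$, and put $\alpha=\beta/(1-\beta)$. Then
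\[
\log(1/\Delta_n)\sim\big(\Gamma(1/\beta)\,n\big)^\alpha,\qquad \mathfrak r_\alpha=\Gamma(1/\beta)^\alpha .
\]
In particular, $\mathfrak r_1=1$ for $\beta=1/2$.
\end{thm}

\begin{rem}
For the Erlang law of order $k$ and unit rate, $u_1(t)=k^{-1}\sum_{\omega^k=1}\omega e^{(\omega-1)t}$. If $k=2$, then $u_1\le1/2$, so one cycle always suffices, although $\varkappa<1$. If $k=3$ or $4$, then $u_1\le1/k$ on $[0,3]$, and $u_1(t)-1/k\le e^{-t}\le F'(t)$ for $t\ge3$. Hence $U_2\le\ell$ and two cycles suffice. If $k\ge5$, then $\gamma=1-\cos(2\pi/k)<1=a_0$, so $\mathfrak r_1<\infty$ and no bounded number of cycles suffices. \fin
\end{rem}

\begin{rem}\label{source}
In \cite{Z1,Z2} a coupling only has to preserve the one-dimensional laws of the two age processes. The bound $\PP\{\nu>n\}\ge D_n$ holds in this weaker setting too. Indeed, the age of the non-delayed process at time $t$ is at most $t$, while the stationary age exceeds $t$ with probability $G(t)$. Hence $G(t)\le\PP\{\theta_\nu>t\}\le P_n(t)+\PP\{\nu>n\}$.

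By Theorem \ref{T2}, the formula $\PP\{\nu>n\}=(1-\varkappa)^n$ would force $\EE e^{c\sqrt\zeta}<\infty$, which fails for Pareto and lognormal laws. The gap in that construction is that the stationary copy is restarted from a state correlated with the time of its next restart, and this need not preserve its law. We use no result of \cite{Z1,Z2}. \fin
\end{rem}

\section{Idea of the proofs}

This section is informal.

\subsection{The square root}
The stationary delay exceeds $t$ with probability $R(t)\Fb(t)/\mu$. One of $n$ ordinary cycles exceeds $t$ with probability about $n\Fb(t)$. So the number of cycles needed to imitate such a delay is of order $R(t)$, which can be much smaller than $t$. In the Weibull case $R(t)\asymp t^{1-\beta}$, and such a delay has probability about $e^{-t^\beta}$. The two powers agree at $\beta=1/2$.

\subsection{Coupling by marking}
We mark some regeneration times of $X$, those with the lowest indices first, so that the unmarked ones have intensity at most $\ell$. The path after the last mark can then be embedded in the stationary process. The embedding is Rost's potential criterion \cite{Rost} (compare \cite{Grev}), applied to the deterministic shift on path space. Working on path space is what allows us to use the last mark, which is not a stopping time.

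\subsection{Absorption}
On $[0,\infty)$ we have
\begin{equation}\label{basic}
U_n-\ell=(U-\ell)*F^{*n}-\mu^{-1}P_n(t)\,dt .
\end{equation}
We must show that the second term absorbs the first, up to a negligible mass. The measures that $P_n$ absorbs form a class closed under convolution. Inversion in a convolution algebra, in the spirit of \cite{CNW,Ess}, reduces the task to showing that $\Ft$ is in this class. We deduce this from (c) through a fixed-point inequality in the stochastic order, which needs no regularity of the tail of $F$.

\section{Implementation of the idea}

\subsection{The coupling}

\begin{proof}[Proof of Theorem \ref{T1}]
In Steps 1--3 we may assume that some $\Delta_n$ is finite.

\textbf{1. Marking.} Let $F_0$ be the law of $\theta_0$, and put $\rho_n=(F_0*U_n-\ell)^+$. Since $F_0*\ell\le\ell$, we have $\|\rho_n\|\le\Delta_n$. Also
\[
0\le\rho_k-\rho_{k+1}\le F_0*F^{*k},\qquad \sum_{k\ge n}(\rho_k-\rho_{k+1})=\rho_n,
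\]
where the sum telescopes because $U_k\to0$ on bounded sets. Let $p_k$ be the density of $\rho_k-\rho_{k+1}$ with respect to $F_0*F^{*k}$. Using independent uniform variables, mark the index $k$ with probability $p_k(\theta_k)$. Let $N$ be the least $n$ such that no index $k\ge n$ is marked. Then
\[
\PP\{N>n\}\le\sum_{k\ge n}\|\rho_k-\rho_{k+1}\|=\|\rho_n\|\le\Delta_n .
\]
The series converges, so $N<\infty$ a.s.

\textbf{2. Embedding.} Let $\sigma$ delete the first term of an increasing sequence $x=(x_0,x_1,\dots)$. It acts on measures by push-forward. For a locally finite measure $\rho$ on $[0,\infty)$, put
\[
[\rho]=\int\rho(dt)\,\PP\{(t+S_k)_{k\ge0}\in\cdot\}.
\]
This measure is finite on each set $\{x_0\le L\}$, and $\sigma[\rho]=[\rho*F]$. Let $Q$ be the law of $\sigma^N\theta$, where $\theta=(\theta_k)$. The mark of the index $k$ and the time $\theta_k$ are independent of the later increments. Therefore
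\[
\sum_{j\ge0}\sigma^jQ\le\sum_{k\ge0}\PP\{\sigma^k\theta\in\cdot\,,\ k\text{ is unmarked}\}=[F_0*U-\rho_0]\le[\ell].
\]
Put $H=[\ell]-\sum_{j\ge1}\sigma^jQ$, so that $Q\le H\le[\ell]$. Let $p=dQ/dH$, and define $J\eta=\sigma((1-p)\eta)$. From $[\ell]=[\Ft]+\sigma[\ell]$ we get
\[
H=[\Ft]+\sigma(H-Q)=[\Ft]+JH .
\]
Moreover $J^jH\le[\ell*F^{*j}]\to0$ on each $\{x_0\le L\}$. Hence $H=\sum_{j\ge0}J^j[\Ft]$.

The stationary sequence $\widetilde\theta$ has law $[\Ft]$. For $j=0,1,\dots$ in turn, stop with probability $p(\sigma^j\widetilde\theta)$, and call the stopping index $\widetilde N$. Then
\[
\PP\{\sigma^{\widetilde N}\widetilde\theta\in\cdot\,,\ \widetilde N<\infty\}=\sum_{j\ge0}p\,J^j[\Ft]=pH=Q .
\]
So $\widetilde N<\infty$ a.s., and $\sigma^{\widetilde N}\widetilde\theta$ has the same law as $\sigma^N\theta$.

\textbf{3. Gluing.} Draw a sequence $\xi$ from $Q$. Draw $(\theta,N)$ from its conditional law given $\sigma^N\theta=\xi$, and $(\widetilde\theta,\widetilde N)$ from its conditional law given $\sigma^{\widetilde N}\widetilde\theta=\xi$. Fill in the pieces of the two processes independently, from their conditional laws given their lengths, using one common cycle on each interval of $\xi$. Both processes have the right laws, and $\nu\le N$.

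\textbf{4. Lower bounds.} Let $\theta_0=0$. On $\{\nu\le n\}$ we have $\widetilde\theta_0\le S_n$, so $G(t)\le P_n(t)+\PP\{\nu>n\}$. Next, for every bounded Borel set $A$,
\[
\sum_{k\ge n}\1(\theta_k\in A)\le(\nu-n)^++\sum_{j\ge0}\1(\widetilde\theta_j\in A).
\]
Taking expectations and the supremum over $A$ gives $\Delta_n\le\EE(\nu-n)^+=\sum_{k\ge n}\PP\{\nu>k\}$.
\end{proof}

\subsection{The criterion}

Fix $\alpha\in(0,1]$ and $\beta=\alpha/(1+\alpha)$. In Lemmas \ref{L1}--\ref{L4}, $F$ is any law on $(0,\infty)$ with finite mean. No absolutely continuous part is needed there.

\begin{lem}\label{L1}
If $D_n$ is negligible, then \eqref{mom} holds.
\end{lem}

\begin{proof}
Since $\Fb(t+1)\le\mu G(t)$, it is enough to find $\varepsilon>0$ with $G(t)\le2e^{-\varepsilon t^\beta}$ for all $t\ge0$. Suppose there is none. Then for each $\varepsilon$ there is a first $T$ with $G(T)=2e^{-\varepsilon T^\beta}$. Put $h=\varepsilon T^\beta\ge\log2$ and $\lambda=h/T$. As $\varepsilon\to0$ we have $T\to\infty$, and so $h=\log(2/G(T))\to\infty$.

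Integration by parts and the inequality $x^\beta-x\ge(1-\beta)x(1-x)$ on $[0,1]$ give
\[
\int_0^Te^{\lambda s}\,\Ft(ds)\le1+2h\int_0^1e^{-h(x^\beta-x)}dx\le b:=1+\frac8{1-\beta}.
\]
Thus $\EE e^{\lambda(\zeta\wedge T)}\le1+\lambda\mu b$. Take $n=\lfloor1/(2\lambda\mu b)\rfloor$, and apply Markov's inequality to $\exp\big(\lambda\sum_{i\le n}(\zeta_i\wedge T)\big)-1$. For small $\varepsilon$ we obtain
\[
P_n(T)\le\frac{e^{1/2}-1}{e^h-1}\le e^{-h},\qquad\text{so}\qquad D_n\ge e^{-h}.
\]
But $1/\lambda=\varepsilon^{-1/\beta}h^{1/\alpha}$. Hence $n\to\infty$ and $h=o(n^\alpha)$ as $\varepsilon\to0$, a contradiction.
\end{proof}

We identify a function on $\mathbb R$ with the measure that has it as a density. For sequences of measures, write $\eta_n\preceq\eta_n'$ if $\|(\eta_n-\eta_n')^+\|$ is negligible. This relation is transitive. It is preserved by sums, by translations and by convolution with a fixed finite positive measure.

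\begin{deff}
A finite positive measure $K$ on $[0,\infty)$ is \emph{absorbed}, written $K\in\A$, if
\[
K*P_n\preceq(\|K\|+\varepsilon)P_n\qquad\text{for every }\varepsilon>0 .
\]
\end{deff}

With $\overline K(t)=K((t,\infty))\1(t\ge0)$ we have
\begin{equation}\label{tail}
K*P_n-\|K\|P_n=\overline K*F^{*n}.
\end{equation}
So $K\in\A$ means that $\overline K*F^{*n}\preceq\varepsilon P_n$ for every $\varepsilon>0$.

\begin{lem}\label{L2}
Let $F$ be non-degenerate, with $\EE\zeta^2<\infty$. Let $m\ge0$ be a Borel function with $\EE e^{c\,m(\zeta)^\alpha}<\infty$ for some $c>0$. Write $mF$ for the measure $m(s)F(ds)$ and $m_0$ for its mass.
\begin{itemize}
\item[\rm(i)] $\A$ is closed under sums, positive multiples and convolutions. If $K\in\A$ and $\overline{K'}\le\overline K$, then $K'\in\A$.
\item[\rm(ii)] If $K\in\A$ and $\|K\|<1$, then $\sum_{j\ge0}K^{*j}\in\A$.
\item[\rm(iii)] For every $\varepsilon>0$,
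\[
|(mF)*F^{*(n-1)}-m_0F^{*n}|\preceq\varepsilon F^{*n},\qquad |(mF)*P_{n-1}-m_0P_n|\preceq\varepsilon P_n .
\]
\item[\rm(iv)] $\A$ contains $mF$ and all finite positive measures with compact support in $[0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) This follows from the definition and \eqref{tail}.

(ii) Let $\|K\|<q<1$ and $g_n=(K*P_n-qP_n)^+$. By induction,
\[
K^{*j}*P_n\le q^jP_n+\sum_{i<j}q^{j-1-i}K^{*i}*g_n .
\]
The sum over $j$ is at most $(1-q)^{-1}P_n$ plus a term of mass at most $(1-q)^{-2}\|g_n\|$, which is negligible. Since $q$ can be taken arbitrarily close to $\|K\|$, the claim follows.

(iii) Put $Y_n=n^{-1}\sum_{i\le n}m(\zeta_i)-m_0$. By exchangeability the two differences equal $\EE[Y_n;\,S_n\in\cdot\,]$ and $\EE[Y_n;\,S_n>t]$. The latter vanishes for $t<0$. So both excess masses are at most
\[
\EE\big[(1+S_n)|Y_n|;\,|Y_n|>\varepsilon\big]\le Cn\,\PP\{|Y_n|>\varepsilon\}^{1/4},
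\]
by H\"older's inequality. It remains to see that this probability is negligible. For lower deviations, and for $\alpha=1$, this is Chernoff's bound. For upper deviations with $\alpha<1$, replace $m$ by $m\wedge n$, at a cost $Cne^{-cn^\alpha}$. With $\lambda=\frac c2n^{\alpha-1}$ we have $\lambda(m\wedge n)\le\frac c2m^\alpha$, whence $\EE e^{\lambda(m(\zeta)\wedge n)}\le1+\lambda m_0+C\lambda^2$. Chernoff's bound now gives $e^{-n\lambda(\varepsilon-C\lambda)}$, which is negligible.

(iv) Choose $a<b$ such that $[0,a]$ and $[b,\infty)$ both have positive $F$-measure. Applying (iii) to their normalized indicators gives
\[
\delta_b*P_{n-1}\preceq(1+\varepsilon)P_n,\qquad(1-\varepsilon)P_n\preceq\delta_a*P_{n-1}.
\]
Hence $\delta_{b-a}\in\A$. By (i), every measure with compact support is then in $\A$. Finally,
\[
(mF)*P_n\preceq(m_0+\varepsilon)P_{n+1}\preceq\frac{m_0+\varepsilon}{1-\varepsilon}\,\delta_a*P_n\preceq\frac{(m_0+\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,P_n .\qedhere
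\]
\end{proof}

For finite positive measures, write $K\st K'$ if $K((s,\infty))\le K'((s,\infty))$ for all real $s$. This order is preserved by sums and convolutions. Condition (c) bounds the tail of $\Ft$ by the tails of the powers of $F$. The next lemma goes in the opposite direction, with small coefficients.

\begin{lem}\label{L3}
Let $\mu=1$ and $\EE\zeta^2\le M<\infty$. Then for all $k\ge1$ and $t\ge0$,
\[
P_k(t+3Mk)\le\sum_{j\ge1}(e/M)^j\,\Ft^{*j}((t,\infty)).
\]
\end{lem}

\begin{proof}
For $j\le k$ put $a_j=M\sqrt{k/j}$ and $x_j=Mk/j$. Then $\sum_ja_j\le2Mk$. Let $y_1\ge\dots\ge y_k$ be the ordered values of $\zeta_1,\dots,\zeta_k$. If $S_k>t+3Mk$, there is a largest $j$ with $y_j>a_j$. For this $j$,
\[
y_1,\dots,y_j>a_j,\qquad\sum_{i\le j}(y_i-x_j)\ge S_k-2Mk-Mk>t .
\]
Let $K_j=\PP\{(\zeta-x_j)^+\in\cdot\,,\ \zeta>a_j\}$. Its mass is at most $\EE\zeta^2/a_j^2\le1/x_j$. For $s\ge0$ we have $K_j((s,\infty))\le\Fb(s+x_j)\le G(s)/x_j$. Thus $K_j\st\Ft/x_j$, and the union bound gives
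\[
P_k(t+3Mk)\le\sum_{j=1}^k\binom kjx_j^{-j}\,\Ft^{*j}((t,\infty)).
\]
It remains to use $\binom kj\le(ek/j)^j$.
\end{proof}

\begin{lem}\label{L4}
If $F$ is non-degenerate and $D_n$ is negligible, then $\Ft\in\A$.
\end{lem}

\begin{proof}
Rescale so that $\mu=1$. By Lemma \ref{L1}, $M=\max(\EE\zeta^2,20e)$ is finite. Put $\psi(K)=\sum_{j\ge1}20^{-j}K^{*j}$. For $t\ge0$ and $k\ge1$, Lemma \ref{L3} gives
\begin{equation}\label{self}
G(t)\le3Mk\,\Fb(t)+G(t+3Mk)\le3Mk\,\Fb(t)+D_k+\psi(\Ft)((t,\infty)).
\end{equation}
If $\Fb(t)=0$, then $G(t)=0$. Otherwise take the least $k\ge1$ with $D_k\le\Fb(t)$. Since $D_n$ is negligible, $3Mk+1\le C_0(1-\log\Fb(t))^{1/\alpha}$ with $C_0$ independent of $t$. Define
\[
m(y)=C_0\big(1-\log F([y,\infty))\big)^{1/\alpha}.
\]
We have $\PP\{F([\zeta,\infty))\le u\}\le u$ for all $u\ge0$, so Lemma \ref{L2} applies to $m$. For $y>t$ we have $m(y)\ge3Mk+1$. Hence the first two terms on the right of \eqref{self} sum to at most $(mF)((t,\infty))$.

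Choose $L$ with $(mF)((L,\infty))\le1$, and put $A=\delta_L+\1_{(L,\infty)}mF$. Then $A\in\A$, $\|A\|\le2$, and
\begin{equation}\label{fix}
\Ft\st A+\psi(\Ft).
\end{equation}
Here the tails at $t<L$ are covered by $\delta_L$, and those at $t\ge L$ by \eqref{self}.

As a scalar power series, $\psi$ satisfies $\psi(4)=1/4$ and $\psi'(4)<1$. So $K\mapsto A+\psi(K)$ is a contraction of the set of positive measures on $[0,\infty)$ of mass at most $4$. Let $K_*$ be its fixed point. The map preserves $\st$. Iterating it from $\Ft$ and using \eqref{fix}, we get $\Ft\st K_*$.

Iterating it from $0$ gives measures $\sum_jc_jA^{*j}$ with $c_j\ge0$. By induction $\sum_jc_j3^j\le4$, because $3+\psi(4)\le4$. Therefore $K_*\le4\sum_{j\ge0}(A/3)^{*j}$. Parts (i) and (ii) of Lemma \ref{L2} now give $\Ft\in\A$.
\end{proof}

We shall use the Paley--Wiener theorem on the half-line \cite[Ch.~2]{GLS}: if $g\in L^1[0,\infty)$ and $1+\int e^{-zt}g(t)\,dt\ne0$ for $\operatorname{Re}z\ge0$, then $\delta_0+g$ has a convolution inverse $\delta_0+g_1$ with $g_1\in L^1[0,\infty)$.

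\begin{proof}[Proof of Theorem \ref{T2}]~

\textbf{1.} Theorem \ref{T1} gives (b)$\Rightarrow$(a)$\Rightarrow$(c). Assume (c). By Lemmas \ref{L1}, \ref{L2} and \ref{L4}, both $F$ and $\Ft$ are in $\A$.

Since $\|\Psi\|=1-\varkappa<1$, we can write
\[
Z:=\delta_0-F+\Ft=(\delta_0-\Psi)*\Big(\delta_0+\widetilde\Psi*\sum_{j\ge0}\Psi^{*j}\Big).
\]
The first factor is invertible, and the second is $\delta_0$ plus an integrable function. The Laplace transform of $Z$ equals $1$ at $z=0$ and equals $(1-\EE e^{-z\zeta})(1+1/(\mu z))$ elsewhere. By $(*)$ it has no zeros in $\operatorname{Re}z\ge0$. Thus $Z$ has an inverse $V$, a finite signed measure on $[0,\infty)$ with $V([0,\infty))=1$.

Comparing transforms gives $U=V+V*\ell$, that is, $U-\ell=V-\mu^{-1}V((t,\infty))\,dt$. By \eqref{basic},
\begin{equation}\label{three}
U_n-\ell\le|V|*F^{*n}+\mu^{-1}\,\overline{|V|}*F^{*n}-\mu^{-1}P_n\qquad\text{on }[0,\infty).
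\end{equation}

We claim that $|V|\in\A$. Let $V_0$ be the restriction of $V$ to a compact interval so large that $K=(V-V_0)*Z$ has $\|K\|<1$. Since $K=\delta_0-V_0*Z$,
\[
|K|\le\delta_0+|V_0|*(\delta_0+F+\Ft)\in\A,\qquad V=V_0*\sum_{j\ge0}K^{*j}.
\]
The claim follows from Lemma \ref{L2}. In particular, $\overline{|V|}*F^{*n}\preceq\varepsilon P_n$ for every $\varepsilon>0$.

Next choose $L$ such that the restriction $\Phi_L$ of $\Phi$ to $[0,L]$ is nonzero. It has the form $mF$ with $m\le1$, and its Lebesgue density is at most $1/\mu$. By parts (iii) and (iv) of Lemma \ref{L2},
\[
\tfrac12\|\Phi_L\|\,F^{*n}\preceq\Phi_L*F^{*(n-1)}\le\mu^{-1}(\delta_L*P_{n-1}-P_{n-1})\preceq\varepsilon P_{n-1}\le\varepsilon P_n .
\]
So $F^{*n}\preceq\varepsilon P_n$ for every $\varepsilon>0$, and then $|V|*F^{*n}\preceq\varepsilon(\|V\|+1)P_n$. Taking $\varepsilon$ small, we see that the positive part of the right side of \eqref{three} has negligible mass. This is (b).

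\textbf{2.} The necessity of \eqref{mom} is Lemma \ref{L1}.

Assume \eqref{mrl}, and let $G(t_0)=1/2$. For $t\le t_0$ we have $G(t)-P_n(t)\le\PP\{S_n\le t_0\}$, which decays geometrically. For $t>t_0$ we use
\[
P_n(t)\ge1-F(t)^n\ge\tfrac12\min(1,n\Fb(t)).
\]
Thus $G(t)>P_n(t)$ forces $R(t)>n\mu/2$, and then $\Fb(t)\le e^{1-cn^\alpha}$ by \eqref{mrl}. Also by \eqref{mrl}, $G(t)\le C\Fb(t)^{1/2}$. This proves (c).

Now let $R$ be eventually monotone, and assume \eqref{mom}. If $R$ is bounded, \eqref{mrl} is immediate. Otherwise $R$ eventually increases to infinity. The function $H=-\log G$ satisfies $H'=1/R$ a.e., and $H(s)\ge cs^\beta-C$. For large $t$ and $x=R(t)H(t)$,
\[
cx^\beta-C\le H(t+x)\le H(t)+x/R(t)=2H(t).
\]
Hence $R(t)\le CH(t)^{1/\beta-1}=CH(t)^{1/\alpha}$. Once $R(t)\ge\mu$ we have $H(t)\le\log(1/\Fb(t))$, and \eqref{mrl} follows.

\textbf{3.} If $\Fb(s)\le Ce^{-as}$, then
\[
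R(t)\Fb(t)\le\int_0^\infty\min\big(\Fb(t),Ce^{-as}\big)\,ds=a^{-1}\Fb(t)\big(1+\log(C/\Fb(t))\big),
\]
which gives \eqref{mrl} with $\alpha=1$.

Given $w$, put $L_0=p_0=1$. Choose inductively multiples $L_j>2L_{j-1}$ of $8$, so large that
\[
p_j:=2^{-j-1}e^{-w(L_j)}/L_j\qquad\text{satisfies}\qquad e^{-L_j/L_{j-1}^2}\le p_j\le p_{j-1}/2 .
\]
Let $F$ have an atom $p_j$ at $L_j$ for each $j\ge1$, with the remaining mass uniform on $[0,1]$. Then $\mu\le1$ and $\EE e^{w(\zeta)}<\infty$. For $n=L_j/8$ we have $G(4n)\ge4np_j$. Separate the event that some summand exceeds $L_{j-1}$, and apply Hoeffding's inequality to the variables $\zeta_i\wedge L_{j-1}$. This gives
\[
P_n(4n)\le2np_j+e^{-18n/L_{j-1}^2}\le(2n+1)p_j .
\]
So $D_n\ge p_j\ge e^{-8n/L_{j-1}^2}=e^{-o(n)}$ along this sequence, and (c) fails.
\end{proof}

\subsection{The exponents}

Write $f$ for the density of $F$.

\begin{proof}[Proof of Theorem \ref{T3}, part 1]
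Let $x_*=\inf_{\gamma<a<a_0}\Lambda(a)/(a-\gamma)$, with $\inf\varnothing=\infty$. If $\gamma<a_0$, convexity gives $x_*\ge\Lambda'(\gamma)>\mu$.

\textbf{1. Upper bound.} Let $\gamma<a_0$, and suppose that $\mathfrak r_1>\gamma x$ for some $x>x_*$. There is $a\in(\gamma,a_0)$ with $\Lambda(a)-ax<-\gamma x$. By Chernoff's bound, the coupling of Theorem \ref{T1} with $\theta_0=0$ satisfies
\[
\PP\{\theta_\nu>xn\}\le\Delta_n+P_n(xn)\le Ce^{-\gamma'xn}\qquad\text{for some }\gamma'>\gamma .
\]
The number of regenerations of either process in $(t,t+1]$ has all moments bounded uniformly in $t$. H\"older's inequality therefore gives $|U-\ell|((t,t+1])\le C_p\,\PP\{\theta_\nu>t\}^{1/p}$ for every $p>1$. For $p$ close to $1$ this contradicts the definition of $\gamma$.

\textbf{2. Lower bound.} Put $g=\min(\gamma,a_0)$, and fix $x\in(\mu,x_*)$. There is $a\in(0,a_0)$ with $\Lambda'(a)=x$. Indeed, $\Lambda'$ increases from $\mu$ to $\operatorname{ess\,sup}\zeta$ on $(0,a_0)$, which settles the unbounded case. If $\zeta$ is bounded, then $\EE e^{z\zeta}-1$ has a nonzero root by Hadamard's factorization theorem. This root is a pole of the transform of $U-\ell$, so $\gamma<\infty$ and $x_*\le\operatorname{ess\,sup}\zeta$.

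Put $I=ax-\Lambda(a)>0$. Then $I<gx$. For $a\le\gamma$ this follows from $\Lambda(a)>0$, and for $a>\gamma$ from $\Lambda(a)>(a-\gamma)x$. Fix $\gamma'\in(I/x,g)$.

For $0<b<a_0$ the function $e^{bt}f(t)$ lies in $L^1\cap L^p$ for some $p>1$. By Young's inequality, one of its convolution powers is bounded. Taking $b=\gamma'$ and using \eqref{basic}, we find a fixed $j$ with
\[
u_j(t)-1/\mu\le(|U-\ell|*f^{*j})(t)\le Ce^{-\gamma't}.
\]
Taking $b=a$, we may apply the local limit theorem for densities \cite[Ch.~VII]{Pet} to the tilted density $e^{at-\Lambda(a)}f(t)$, whose mean is $x$. For large $k$ it gives
\[
f^{*k}(t)\ge ck^{-1/2}e^{-kI},\qquad kx\le t\le(k+1)x .
\]
Since $I<\gamma'x$, there is $k_0\ge j$ such that $u_{k+1}\le u_j-f^{*k}\le1/\mu$ on $[kx,(k+1)x]$ for all $k\ge k_0$. On $[0,k_0x]$ we have $u_n\le\|f\|_\infty U_{n-1}([0,k_0x])\to0$. So for large $n$, $u_n\le1/\mu$ on all of $[0,nx]$, and $\Delta_n\le Ce^{-\gamma'xn}$. Let $\gamma'\uparrow g$ and then $x\uparrow x_*$.
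\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}, part 2]
Let $h(t)=\beta t^{\beta-1}$ be the hazard rate. Then $\beta\mu=\Gamma(1/\beta)$, $G\sim\Fb/(\mu h)$ and $\int_t^\infty G\sim G(t)/h(t)$. We use two known facts. First, a decreasing hazard rate makes the renewal function concave \cite{Brown}, so $v=\mu u_1-1$ decreases to $0$. Second, $\Ft$ is subexponential \cite{FKZ}: $\int_0^tG(t-s)\Ft(ds)\sim G(t)$, and $G(t-L)\sim G(t)$ for fixed $L$.

\textbf{1. The renewal density.} The identity $U*\Ft=\ell$ reads
\[
\int_0^tv(t-s)\,\Ft(ds)=G(t)-\Fb(t).
\]
Monotonicity gives $v\le G/\Ft$. In particular $v\le CG$ on $[1,\infty)$. Splitting the integral at $L$ and $t-1$, we get
\[
G(t)-\Fb(t)\le v(t-L)+C\int_L^tG(t-s)\,\Ft(ds)+\frac{\Fb(t-1)}\mu\int_0^1v .
\]
The middle integral is asymptotic to $G(L)G(t)$, and the last term is $o(G(t))$. Letting $t\to\infty$ and then $L\to\infty$ shows that $v\sim G$. Hence
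\begin{equation}\label{ren}
u_1(t)-\frac1\mu\sim\frac{\Fb(t)}{\mu^2h(t)},\qquad (U-\ell)((t,\infty))\sim\frac{\Fb(t)}{(\mu h(t))^2}.
\end{equation}

\textbf{2. Upper bound for $\Delta_n$.} Among summands with total $t$, at most one exceeds $t/2$. Also $f(t-s)\ge f(t)e^{h(t)s}$ for $0\le s<t$. Therefore
\[
f^{*k}(t)\ge kf(t)\,\EE\big[e^{h(t)S_{k-1}};\,S_{k-1}<t/2\big].
\]
For $k=\lceil x/(\mu h(t))\rceil$ with $x>0$ fixed, the law of large numbers shows that the right side is at least $(xe^x-o(1))\Fb(t)/\mu$. By Fatou's lemma, for fixed $y>1$,
\[
\sum_{k=1}^{\lceil y/(\mu h(t))\rceil}f^{*k}(t)\ge\frac{\Fb(t)}{\mu^2h(t)}\Big(\int_0^yxe^x\,dx-o(1)\Big).
\]
Since $\int_0^1xe^x\,dx=1$, this exceeds $u_1(t)-1/\mu$ for all $t$ beyond some $t_0$. Define $T$ by $(n-2)\mu h(T)=y$. Then $u_n\le1/\mu$ on $[t_0,T]$.

Fix $j\ge1/\beta$. As $f^{*j}(t)\le Ct^{j\beta-1}$, on $[0,t_0]$ we have $u_n\le CU_{n-j}([0,t_0])\to0$. So for large $n$,
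\[
\Delta_n\le(U-\ell)((T,\infty))=e^{-(1+o(1))T^\beta},\qquad T^\beta\sim(\beta\mu n/y)^\alpha .
\]

\textbf{3. Lower bound for $\Delta_n$.} Fix $y\in(0,1)$, and now define $T$ by $n\mu h(T)=y$. We need the estimate
\begin{equation}\label{jump}
P_k(T)\le(1+o(1))\,k\,\Fb(T)\,e^{k\mu h(T)}\qquad\text{uniformly in }k\le n .
\end{equation}
It is of the type found by Nagaev \cite{Nag}, and we prove it directly. Put $a=T^\eta$ with $0<\eta<\min(\beta,1-\beta)$. Then $na=o(T)$, $ah(T)\to0$, and $h_1:=h(T-na)\sim h(T)$.

If $S_k>T$, then some number $j\ge1$ of the summands exceed $a$, and the others have a sum $s\le na$. For $u,u'\ge a$ we have $u^\beta+u'^\beta\ge(u+u')^\beta+ca^\beta$, with $c=2-2^\beta$. So the $\beta$-th powers of the $j$ large summands add up to more than
\[
z=(T-s)^\beta+(j-1)ca^\beta\ge T^\beta-h_1s+(j-1)ca^\beta .
\]
The variables $\zeta_i^\beta$ are standard exponential. A sum of $j$ of them exceeds $z$ with probability at most $e^{-z}(1+z)^{j-1}$, and $1+z\le T$ for large $T$. Hence
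\[
P_k(T)\le k\,\Fb(T)\,\big(\EE e^{h_1(\zeta\wedge a)}\big)^k\sum_{j\ge1}\big(nTe^{-ca^\beta}\big)^{j-1}.
\]
The series tends to $1$, and $\EE e^{h_1(\zeta\wedge a)}\le1+\mu h_1e^{h_1a}$. This proves \eqref{jump}.

By \eqref{ren} and \eqref{jump},
\[
\Delta_n\ge(U-\ell)((T,\infty))-\sum_{k<n}P_k(T)\ge\frac{\Fb(T)}{(\mu h(T))^2}\Big(1-\int_0^yxe^x\,dx-o(1)\Big).
\]
The bracket has a positive limit, and $T^\beta=(\beta\mu n/y)^\alpha$. Letting $y\to1$ in Steps 2 and 3 completes the proof.
\end{proof}

\section{Application to queueing theory}

The cycle law of a queue is seldom explicit, and its mean residual life is hard to control. Condition (c) is only a comparison of tails, so it can be passed from the service time to the cycle.

Consider the workload of an $M/G/1$ queue with arrival rate $\lambda$, service law $B$ on $(0,\infty)$ and load $\rho<1$. It regenerates when the system becomes empty. A cycle is an exponential idle period followed by an independent busy period, so $(*)$ holds. Let $\widetilde B$ be the equilibrium law of $B$.

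\begin{thm}\label{T4}
If $\sup_t(B^{*n}(t)-\widetilde B(t))$ decays geometrically, then there are $c,C>0$ such that, from every initial workload, the queue has a coupling with its stationary version for which $\PP\{\nu>n\}\le Ce^{-cn}$. Conversely, such a coupling from the empty state implies that $\int e^{c\sqrt s}\,B(ds)<\infty$ for some $c>0$. If the mean residual life of $B$ is eventually monotone, this moment condition is necessary and sufficient.
\end{thm}

\begin{proof}
A cycle is longer than its first service time, so the converse follows from Theorem \ref{T2}. The proof that \eqref{mom} and monotonicity imply (c) used no absolutely continuous part, so it applies to $B$. It thus remains to prove the first assertion, for which we check (c) for the cycle law, with $\alpha=1$.

By the Pollaczek--Khinchine formula, the stationary workload is $0$ with probability $1-\rho$, and otherwise has the law
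\[
K=(1-\rho)\sum_{j\ge1}\rho^{j-1}\widetilde B^{*j}.
\]
In the first case $\widetilde\theta_0$ has the law $F$. In the second it is the time needed to empty the system, which is stochastically increasing in the initial workload. The sum of $n$ busy periods has the law of the emptying time from a workload with law $B^{*n}$. Hence, for $n\ge1$,
\[
D_n\le\sup_w d_n(w),\qquad d_n(w)=K((w,\infty))-Q_n(w),\qquad Q_n=1-B^{*n}.
\]
If $B$ is degenerate, then $K$ has an exponential moment, and this supremum decays geometrically. Otherwise apply Lemmas \ref{L1}, \ref{L2} and \ref{L4} with $B$ in place of $F$. They show that $K'=K*\delta_1$ is absorbed.

Let $K((w_0,\infty))=1/2$. For $w\le w_0$ we have $d_n(w)\le B^{*n}(w_0)$, which decays geometrically. If $w>w_0$ and $d_n(w)>0$, then $Q_n(w)\le1/2$. For $s\in[w,w+1]$, identity \eqref{tail} then gives
\[
K'*Q_n(s)-Q_n(s)\ge K'((s,\infty))\,(1-Q_n(s))\ge\tfrac12K((w,\infty))\ge\tfrac12Q_n(s)+\tfrac12d_n(w).
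\]
So $d_n(w)\le2\,\|(K'*Q_n-\frac32Q_n)^+\|$, which decays geometrically because $K'$ is absorbed. Theorems \ref{T1} and \ref{T2} finish the proof.
\end{proof}

For comparison, the usual coupling feeds the empty queue and the stationary queue with the same customers. The workloads meet when the idle time of the first queue reaches the initial workload $W$ of the second. Given $W$, the number of cycles completed by then is Poisson with mean $\lambda W$, so it has an exponential moment only if $B$ has one. Theorem \ref{T4} gives a geometric tail for all Weibull service times with index at least $1/2$, and shows that no coupling from the empty state does so below $1/2$.

\end{document}
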